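\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bs}{{\boldsymbol s}}
\newcommand{\bt}{{\boldsymbol t}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\bW}{{\boldsymbol W}}
\newcommand{\bd}{{\boldsymbol \delta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of the Robust Upper Bound for Adversarial Training}
\author{Claude}
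\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified defenses for deep learning train a network on a computable upper bound of its adversarial loss. The \textit{Robust Upper Bound} (RUB) of Bertsimas, Boix, Villalobos Carballo and den Hertog is such a bound, for ReLU networks of any depth and perturbations bounded in the $L_1$ norm. Its formula is short, but its derivation requires conjugate functions, Fenchel duality and a chain of alternating suprema and infima that grows with the depth. We prove the same bound, in the same generality, with one induction and no duality. The formula is the maximum, over the vertices of the $L_1$ ball, of a function that is convex in the input and lies above the network everywhere. Both properties follow from a single pair of inequalities at each layer.
\end{abstract}

\section{Introduction}

A small change in the input of a neural network can change the class that it predicts \citep{szegedy}. To exclude this possibility one needs an upper bound, valid for every admissible perturbation, on the amount by which the score of a wrong class can exceed that of the correct class. When such a bound has a closed form, it can also serve as a training objective \citep{wong,gowal}.

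\citet{rub} obtained a bound of this kind for $L_1$ perturbations using Robust Optimization (RO). It is their main theoretical result, stated as Theorem~7 for two layers and as Theorem~11 (Appendix~B) for any number of layers. Their proof is the only one that we know. It goes backward through the network, dualizing a convex and a concave function at each layer, which introduces two families of variables $\bs$ and $\bt$. It then eliminates the perturbation with the dual norm, reorders the suprema and infima, and goes forward through the network to eliminate $\bs$. Seven auxiliary results are used along the way (their Lemmas 2, 3, 4 and 12, Theorems 5 and 8, and Corollary~9).

In this paper we show that none of these steps is needed. The RUB formula is indexed by a coordinate and a sign, but it depends on them only through the corresponding vertex of the $L_1$ ball. We replace that vertex by an arbitrary input, and the theorem reduces to two observations about the resulting function:
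\begin{itemize}
\item \textit{It is a convex upper bound of the network.} This holds on the whole input space and is checked one layer at a time.
\item \textit{It is largest at a vertex.} This is immediate from convexity, and it is the only place where the uncertainty set matters.
\end{itemize}
The argument treats all depths at once and uses only the definition of convexity.

Section~\ref{sec:previous} credits the ideas on which the proof draws, Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:proof} contains the whole proof. Appendix~\ref{sec:identities}, on which nothing else depends, discusses the intermediate identities of the original derivation.

\section{Previous Works on Convex Upper Bounds}\label{sec:previous}

The work closest to our argument comes from control and RO. To bound a nonlinear function on a polytope, one can place it between a convex overestimator and a concave underestimator and evaluate these at the vertices. \citet{alamo} do this for differences of convex functions, and \citet{leepower} and \citet{leeseq} build their convex restrictions on such pairs, which they call concave envelopes. Propagating a pair of estimators through a composition goes back to \citet{mccormick}, whose estimators have the opposite curvatures.

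The operations that we apply at each layer are also familiar. Splitting weights by sign is the basis of interval bound propagation \citep{gowal} and of the propagation of affine bounds \citep{crown,xu}. The lower bound $tz\le\max\{z,0\}$, with a free slope $t\in[0,1]$, appears in \citet{wong} and \citet{crown}. Nonnegative weights and ReLU activations preserve convexity, which is the principle behind input convex networks \citep{amos} and behind the decomposition of a ReLU network as a difference of convex functions \citep{tropical,awasthi}.

We claim none of these ideas as new, and the bound itself is due to \citet{rub}. Our contribution is to recognize their formula as the vertex evaluation of a convex overestimator, and to prove their theorem from this observation. No result from the works above is assumed.

\section{The Robust Problem and the Bounding Network}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$, $\be_i$ for the $i$th standard basis vector, $\odot$ for the entrywise product, and $[\,\cdot\,]^+$ for the entrywise positive part of a vector or matrix. Inequalities between vectors and convexity of vector valued functions are meant coordinate by coordinate.

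Let $L\ge2$, and fix weights $\bW^\ell\in\R^{n_\ell\times n_{\ell-1}}$ and biases $\bb^\ell\in\R^{n_\ell}$ for $\ell\in[L]$, where $n_0=M$ is the input dimension and $n_L=K$ is the number of classes. On an input $\bu\in\R^M$ the network computes
\[
\bz^1(\bu)=\bW^1\bu+\bb^1,\qquad
\bz^\ell(\bu)=\bW^\ell[\bz^{\ell-1}(\bu)]^++\bb^\ell\quad(2\le\ell\le L).
\]
Fix also a data point $\bx\in\R^M$ with label $y\in[K]$ and a radius $\rho\ge0$. With $\bc_k=\be_k-\be_y$, the goal is to bound $\bc_k^\top\bz^L(\bx+\bd)$ from above for all $\bd$ in the uncertainty set $\cU=\{\bd:\|\bd\|_1\le\rho\}$.

The bound is expressed through a second network. Given slopes $\bt=(\bt_2,\dots,\bt_L)$ with $\bt_\ell\in[0,1]^{n_{\ell-1}}$, define for $r\in\{1,-1\}$, $1<\ell<L$ and $k\in[K]$
\begin{align}
g^1_\bt(\bu,r)&=r(\bW^1\bu+\bb^1),\label{eq:first}\\
g^\ell_\bt(\bu,r)&=[r\bW^\ell]^+\,[g^{\ell-1}_\bt(\bu,1)]^+
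 +[-r\bW^\ell]^+\big(\bt_\ell\odot g^{\ell-1}_\bt(\bu,-1)\big)+r\bb^\ell,\label{eq:middle}\\
g^L_{k,\bt}(\bu)&=[\bc_k^\top\bW^L]^+\,[g^{L-1}_\bt(\bu,1)]^+
 +[-\bc_k^\top\bW^L]^+\big(\bt_L\odot g^{L-1}_\bt(\bu,-1)\big)+\bc_k^\top\bb^L.\label{eq:last}
\end{align}
These are the recursions in Theorem~11 of \citet{rub}, except that their first layer is $r(a\bW^1\be_m+\bW^1\bx+\bb^1)$, which is Eq.~\eqref{eq:first} at $\bu=\bx+a\be_m$. The quantity that they denote by $g^L_{k,m}(\theta,\bx,\bt,a)$ is therefore exactly $g^L_{k,\bt}(\bx+a\be_m)$.

To pass from the outputs to a loss function $\cL:[K]\times\R^K\to\R$ we use their monotonicity assumption, which holds for instance for the softmax cross entropy loss.

\begin{assumption}\label{as:monotone}
If $\bz,\bz'\in\R^K$ satisfy $z_k-z_y\le z'_k-z'_y$ for every $k\in[K]$, then $\cL(y,\bz)\le\cL(y,\bz')$.
\end{assumption}

\section{Robust Upper Bound for the $L_1$ Norm and General Depth}\label{sec:proof}

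The proof has two steps:
\begin{itemize}
\item \textit{Step \#1 - Bound the network by a convex function:} we compare $g^L_{k,\bt}$ with $\bc_k^\top\bz^L$ on all of $\R^M$.
\item \textit{Step \#2 - Evaluate at the vertices:} we maximize $g^L_{k,\bt}$ over the ball $\bx+\cU$.
\end{itemize}

\subsection{\textit{Step \#1 - Bound the network by a convex function}}

\begin{lemma}\label{lem:convex}
For all $k\in[K]$ and $0\le\bt\le1$, the function $g^L_{k,\bt}$ is convex, and $\bc_k^\top\bz^L(\bu)\le g^L_{k,\bt}(\bu)$ for every $\bu\in\R^M$.
\end{lemma}

\begin{proof}
Replace $\bW^L$ and $\bb^L$ by $\bc_k^\top\bW^L$ and $\bc_k^\top\bb^L$. The network then outputs the scalar to be bounded, and Eq.~\eqref{eq:last} becomes the case $\ell=L$, $r=1$ of Eq.~\eqref{eq:middle}. It thus suffices to show, by induction on $\ell\in[L]$, that for both signs $r$
\[
g^\ell_\bt(\cdot,r)\text{ is convex}\qquad\text{and}\qquad r\bz^\ell(\cdot)\le g^\ell_\bt(\cdot,r).
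\]
For $\ell=1$ the two sides are the same affine function. Let $\ell\ge2$ and write $\bz=\bz^{\ell-1}(\bu)$. Since $0\le\bt_\ell\le1$ we have $\bt_\ell\odot\bz\le[\bz]^+$, so the induction hypothesis gives
\[
[\bz]^+\le[g^{\ell-1}_\bt(\bu,1)]^+
\qquad\text{and}\qquad
-[\bz]^+\le\bt_\ell\odot(-\bz)\le\bt_\ell\odot g^{\ell-1}_\bt(\bu,-1).
\]
Both upper bounds are convex in $\bu$: in each coordinate, the first is the maximum of a convex function and $0$, and the second is a nonnegative multiple of a convex function. Multiply the first inequality by $[r\bW^\ell]^+$ and the second by $[-r\bW^\ell]^+$, sum them, and add $r\bb^\ell$. The two matrices are nonnegative, so this preserves both the inequality and the convexity of the upper bound. The right side is now $g^\ell_\bt(\bu,r)$, and the left side is $r\bz^\ell(\bu)$ because $[r\bW^\ell]^+-[-r\bW^\ell]^+=r\bW^\ell$.
\end{proof}

\subsection{\textit{Step \#2 - Evaluate at the vertices}}

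The next statement is Theorem~11 of \citet{rub}; the case $L=2$ is their Theorem~7.

\begin{theorem}[Robust Upper Bound]\label{thm:main}
For every class $k\in[K]$,
\[
\sup_{\bd:\|\bd\|_1\le\rho}\bc_k^\top\bz^L(\bx+\bd)
\;\le\;
\inf_{0\le\bt\le1}\;\max_{m\in[M]}\;\max\Big\{g^L_{k,\bt}(\bx+\rho\be_m),\;g^L_{k,\bt}(\bx-\rho\be_m)\Big\}.
\]
\end{theorem}

\begin{proof}
The ball $\cU$ is the convex hull of $\cV=\{\pm\rho\be_m:m\in[M]\}$, so any $\bd\in\cU$ is a convex combination $\sum_{\bv\in\cV}\lambda_\bv\bv$. For any $0\le\bt\le1$, Lemma~\ref{lem:convex} gives
\[
\bc_k^\top\bz^L(\bx+\bd)\le g^L_{k,\bt}(\bx+\bd)
\le\sum_{\bv\in\cV}\lambda_\bv\,g^L_{k,\bt}(\bx+\bv)
\le\max_{\bv\in\cV}g^L_{k,\bt}(\bx+\bv).
\]
Take the supremum over $\bd$ and the infimum over $\bt$.
\end{proof}

Notice that the same proof applies when $\cU$ is the convex hull of any finite set $\cV$. The advantage of the $L_1$ ball is that it needs only $2M$ points. The bound on the adversarial loss follows at once.

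\begin{corollary}\label{cor:loss}
Fix $0\le\bt\le1$ and let $G_k=\max_{\bv\in\cV}g^L_{k,\bt}(\bx+\bv)$. Under Assumption~\ref{as:monotone},
\[
\sup_{\bd\in\cU}\cL\big(y,\bz^L(\bx+\bd)\big)\le\cL\big(y,(G_1,\dots,G_K)\big).
\]
\end{corollary}

\begin{proof}
Since $\bc_y=\boldsymbol 0$, Eq.~\eqref{eq:last} gives $G_y=0$. By Theorem~\ref{thm:main}, $\bc_k^\top\bz^L(\bx+\bd)\le G_k=G_k-G_y$ for all $k\in[K]$ and $\bd\in\cU$, and the assumption applies.
\end{proof}

For the cross entropy loss the right side is $\log\sum_k e^{G_k}$. Taking $\bt_\ell$ to be the indicator vector of the positive coordinates of $\bz^{\ell-1}(\bx)$, and averaging over the data, yields the objective that the RUB method minimizes.

\section{Conclusions}

We proved the Robust Upper Bound for networks of any depth by showing that its formula evaluates a convex upper bound of the network at the vertices of the uncertainty set. The proof also explains the objects in that formula. The functions $g^\ell_\bt(\cdot,1)$ and $-g^\ell_\bt(\cdot,-1)$ are a convex upper bound and a concave lower bound of layer $\ell$, and the variables $\bt$ are slopes of lines below the ReLU. The variables $\bs$ of the original derivation never appear, because the ReLU is already convex and can be kept unchanged in an upper bound.

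\appendix

\section{The Intermediate Identities}\label{sec:identities}

On the way to the bound, \citet{rub} state exact reformulations of the worst case output. Our proof does not use them, and we record here why they cannot be recovered in general. Put $\bw=(\bW^L)^\top\bc_k$ and, for $\bs,\bt\in[0,1]^{n_{L-1}}$,
\[
F(\bs,\bt,\bd)=\big([\bw]^+\odot\bs-[-\bw]^+\odot\bt\big)^\top\bz^{L-1}(\bx+\bd)+\bc_k^\top\bb^L .
\]
Their Theorem~5 (for $L=2$) and the first case of their Theorem~8 (for general $L$) read
\begin{equation}\label{eq:identity}
\sup_{\bd\in\cU}\bc_k^\top\bz^L(\bx+\bd)=\sup_{\bs}\,\inf_{\bt}\,\sup_{\bd\in\cU}F(\bs,\bt,\bd).
\end{equation}
Since $[z]^+=\max_{0\le s\le1}sz$ for every real $z$, the left side equals $\sup_\bs\sup_\bd\inf_\bt F$. Hence ``$\le$'' always holds in Eq.~\eqref{eq:identity}.

\paragraph{Two layers.} By the minimax theorem \citep{sion}, $\sup\inf=\inf\sup$ for a function that is affine in each of two variables ranging over nonempty compact convex subsets of Euclidean spaces. When $L=2$ this applies to $F(\bs,\cdot,\cdot)$, so Eq.~\eqref{eq:identity} is true for every nonempty compact convex $\cU$.

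\paragraph{Three layers.} Equality can fail. Take $M=1$, $x=0$, $\rho=1$, $k=1$, $y=2$ and
\[
\bz^1(u)=(u,-u),\qquad
\bz^2=(1,1)-2[\bz^1]^+,\qquad
\bz^3=\big(-[z^2_1]^+-[z^2_2]^+,\;0\big).
\]
One coordinate of $\bz^2(\delta)$ always equals $1$, so the left side of Eq.~\eqref{eq:identity} is at most $-1$. On the other hand $\bw=(-1,-1)$, so
\[
\sup_{|\delta|\le1}F(\bs,\bt,\delta)
=\sup_{|\delta|\le1}\big(2t_1[\delta]^++2t_2[-\delta]^+\big)-t_1-t_2=|t_1-t_2|,
\]
and the right side is $0$. The gap arises because the proof of their Lemma~3 applies Fenchel duality to the image of $\cU$ under a hidden layer, a set that need not be convex after the first layer. Their derivation of the final bound requires only the direction ``$\le$'', so it remains valid once these equalities are read as inequalities.

\end{document}
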